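\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dirac}{\mathfrak d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Order-Only Bounds on the Energy Overhead of Randomized Single-Waveform Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllability allocation scores (CASs) can be implemented by randomized interventions in which each trial applies one fixed waveform at a random time and only its signed amplitude is adapted to a mean-output target. We ask how much more energy this requires than unrestricted control. We bound the overhead in terms of the degree $d$ of the minimal polynomial of the state matrix alone, provided that the waveform, its duration, and the starting-time density are designed from that polynomial and the horizon. One design serves all input directions, outputs, allocations, and targets. For Hurwitz matrices, the optimal overhead is asymptotically at most $(2d-1)^2$ as the horizon tends to infinity, and this constant is best possible for every $d$. In the same limit it is also $O(d\log(2d\kappa))$, where $\kappa$ is the stiffness ratio, and it is never below $d$. For every real matrix and every finite horizon, a time-symmetric waveform achieves overhead $O(d^{10})$; this exponent is not claimed to be optimal.
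\end{abstract}

\section{Introduction}

A controllability allocation score (CAS) divides a control resource among candidate input directions so that chosen outputs of a network become easy to steer \cite{SatoCAS,SatoTerasaki}. Its data are a state matrix $A\in\R^{n\times n}$, directions $B_0=[b_1\ \cdots\ b_m]$, an output matrix $C\in\R^{r\times n}$ of full row rank, and a horizon $T>0$. A probability vector $p$ determines the Gramian
\begin{equation}
W(p,T):=\sum_{i=1}^m p_i\int_0^T Ce^{At}b_ib_i^\top e^{A^\top t}C^\top\dd t .
\end{equation}
Among the $p$ in a compact convex set $\mathcal P$ with $W(p,T)\succ0$, the volumetric score (V-CAS) maximizes $\det W(p,T)$. The weighted average-energy score (AE-CAS) minimizes $\tr(QW(p,T)^{-1})$ for a given $Q\succ0$.

Sato \cite{SatoOp} recently interpreted $p$ as a vector of selection probabilities. Each trial draws a direction and a starting time and applies a prescribed waveform of duration $\delta$. The amplitude is chosen so that the mean output change equals a target. With uniform timing and equal waveform efficiencies $\gamma>0$, the resulting allocation problem tends to the original one as $\delta\downarrow0$.

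However, this limit is taken after normalizing the Gramian. The energy actually spent is about $T/(\gamma\delta)$ times the unrestricted minimum, and therefore diverges. How small $\delta$ must be depends, in the estimates of \cite{SatoOp}, on the speed of the dynamics and on the conditioning of $W$. This raises the question studied here: \emph{if the waveform and the timing are chosen well, how much energy does the restriction to one waveform cost?} The answer could conceivably be unbounded at a fixed system order, since one pulse must excite fast, slow, oscillatory, and nearly coincident modes together.

Previous studies address neighboring questions. Actuator scheduling \cite{Siami} and rank-constrained actuator design \cite{TrelatZuazua} restrict where inputs act, but not the shape of the signal. Dynamical sampling \cite{Aldroubi,Survey} asks when operator orbits form frames. Our problem can be read as optimizing a lower frame bound jointly over one generator and a probability law of sampling times. Ostrovskii \cite{Ostrovskii} gives order-only bounds for filters that reproduce a shift-invariant space, whereas we need one filter that can be stably inverted on such a space. To our knowledge, no bound on the overhead that is independent of the eigenvalues was known. Our main classical tool is the comparison of peak and RMS gains by Boyd and Doyle \cite{BoydDoyle} and by Glover, Curtain, and Partington \cite{GCP}.

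Let $d\le n$ be the degree of the minimal polynomial of $A$. Let $\Omega(A,T)$ be the optimal overhead of a design that serves all $B_0$, $C$, $p$, and targets. We make three contributions.
\begin{enumerate}
\item We determine the worst long-horizon overhead of stable systems exactly. Over Hurwitz matrices with a given $d$,
\begin{equation}
\sup_A\ \limsup_{T\to\infty}\ \Omega(A,T)=(2d-1)^2 .
\label{eq:main}
\end{equation}
The lower bound uses one input, so candidate-dependent waveforms cannot improve it.
\item We show that $\Omega(A,T)\ge d$ always. For Hurwitz matrices and $T\to\infty$, this is tight up to a factor logarithmic in $d$ and the stiffness ratio.
\item We prove $\Omega(A,T)\le c\,d^{10}$, with $c$ absolute, for every real $A$ and every $T>0$. Both the waveform and the timing must be designed: fixing the shape, or using uniform timing, makes the overhead unbounded for $d=2$ or $d=3$, respectively.
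\end{enumerate}

Section~II defines the overhead and reduces it to a scalar inequality. Section~III treats stable systems, and Section~IV treats arbitrary dynamics and horizons. Section~V gives an explicit second-order design, and Section~VI concludes.

\emph{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ for the $L^2$ norm, and $\norm{\cdot}_{[a,b]}$ for the $L^2$ norm on $[a,b]$. On the imaginary axis, $L^2$ norms use ${\rm d}\omega/2\pi$. A finite measure $\nu$, possibly vector valued, has variation $|\nu|$ and total variation $\norm{\nu}_1$. The unit mass at $\tau$ is $\dirac_\tau$. Transforms are two-sided Laplace transforms in $z$, and $\partial={\rm d}/{\rm d}t$. Convolution is $*$, and correlation is
\[
(\nu\star f)(\tau):=\int f(\tau+t)\,\nu({\rm d}t),
\]
where a function $\varphi$ is identified with $\varphi(t)\dd t$. Thus $\mu\star(\nu\star f)=(\mu*\nu)\star f$.

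\section{Energy Overhead of Randomized Interventions}

\subsection{Protocols and Overhead}

We use the model of \cite{SatoOp}. A \emph{protocol} consists of a duration $0<\delta<T$, a real waveform $\psi$ of unit norm in $L^2[0,1]$, and a probability density $q$ on $[0,T-\delta]$. A trial draws $i\sim p$ and $s\sim q$, and drives $\dot x=Ax+b_iu_i(s)\psi((t-s)/\delta)$. The amplitudes $u_i(s)\in\R$ are unrestricted and may depend on the target. The change in $Cx(T)$ is $k_i(s)u_i(s)$, where
\[
k_i(s):=\delta\int_0^1Ce^{A(T-s-\delta v)}b_i\,\psi(v)\dd v .
\]
Put $G_\delta(p):=\sum_ip_i\int k_i(s)k_i(s)^\top q(s)\dd s$. If $G_\delta(p)\succ0$, the least expected input energy that gives the mean change $\eta$ is $\delta\eta^\top G_\delta(p)^{-1}\eta$. With unrestricted signals it is $\eta^\top W(p,T)^{-1}\eta$ \cite[Sec.~II]{SatoOp}.

We say that a protocol has \emph{overhead at most} $K$ if
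\begin{equation}
\delta^{-1}G_\delta(p)\succeq K^{-1}W(p,T)
\quad\text{for all }B_0,\ C,\ p .
\label{eq:overhead}
\end{equation}
Every target then costs at most $K$ times its unrestricted minimum energy. We define $\Omega(A,T)$ as the infimum of such $K$ over all protocols. Rescaling time gives $\Omega(aA,T/a)=\Omega(A,T)$ for $a>0$.

\subsection{Reduction to a Scalar Inequality}

Let $\chi$ be the minimal polynomial of $A$, and let $\mathcal E$ be the $d$-dimensional space of real solutions of $\chi(\partial)f=0$. We measure time backward from $T$ by setting
\[
\varphi(t):=\delta^{-1/2}\psi(1-t/\delta),\qquad \tau:=T-\delta-s .
\]
Then $\varphi$ is a unit vector in $L^2[0,\delta]$. Let $\pi$ be the law of the lag $\tau\in[0,T-\delta]$.

\begin{lemma}
\label{lem:scalar}
A protocol has overhead at most $K$ if and only if
\begin{equation}
\norm{f}_{[0,T]}^2\le K\int(\varphi\star f)^2\dd\pi
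\quad\text{for all }f\in\mathcal E .
\label{eq:scalar}
\end{equation}
Moreover, suppose that $\varphi\in L^2[0,\delta]$ and a finite positive measure $\mu$ on $[0,T-\delta]$ satisfy $\norm f_{[0,T]}^2\le\int(\varphi\star f)^2\dd\mu$ on $\mathcal E$. Then $\Omega(A,T)\le\norm\varphi_2^2\norm\mu_1$.
\end{lemma}

\begin{IEEEproof}
For $x\in\R^r$, the function $f_i(t)=x^\top Ce^{At}b_i$ lies in $\mathcal E$, and $x^\top k_i(s)=\sqrt\delta\,(\varphi\star f_i)(\tau)$. Hence \eqref{eq:scalar} implies \eqref{eq:overhead}. Conversely, choose $b$ whose annihilating polynomial is $\chi$. Every $f\in\mathcal E$ is then $x^\top e^{At}b$ for some $x$, so \eqref{eq:overhead} implies \eqref{eq:scalar}.

For the last claim, normalize $\varphi$ and $\mu$, and approximate $\mu/\norm\mu_1$ weakly by densities. The functions $\varphi\star f$ are continuous and $\mathcal E$ is finite dimensional. The quadratic forms therefore converge uniformly on the unit sphere of $\mathcal E$.
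\end{IEEEproof}

\subsection{Elementary Obstructions}

\begin{proposition}
\label{prop:lower}
Fix $T>0$.
\begin{enumerate}
\item For every $A$, $\Omega(A,T)\ge d$.
\item For $A=-\diag(1,a)$ and any fixed shape $\psi$, the best overhead over $\delta$ and $q$ tends to infinity as $a\to\infty$. For the rectangular shape and $a>1$, it is at least $(1-e^{-2T})\sqrt a/2$.
\item For $A=-\diag(1,a,a^2)$ and uniform $q$, the best overhead over $\delta$ and $\psi$ tends to infinity as $a\to\infty$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Sum \eqref{eq:scalar} over a basis $f_1,\dots,f_d$ of $\mathcal E$ that is orthonormal on $[0,T]$. Bessel's inequality gives $\sum_j(\varphi\star f_j)(\tau)^2\le1$, so $d\le K$.

2) Put $e_a(t):=\sqrt{2a}\,e^{-at}$. Then $(\varphi\star e_a)(\tau)=F(a\delta)e^{-a\tau}$, where
\[
F(x):=\int_0^1e_x(v)\psi(1-v)\dd v,\qquad |F(x)|\le1 .
\]
Testing \eqref{eq:scalar} with $e_1$ and $e_a$ gives
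\[
(1-e^{-2T})/K\le\min\{F(\delta)^2,F(a\delta)^2\}.
\]
Since $e_x\to0$ weakly in $L^2[0,1]$ as $x\to0$ and as $x\to\infty$, $F$ vanishes at both ends. Either $\delta\le a^{-1/2}$ or $a\delta\ge a^{1/2}$, which proves divergence. For $\psi=1$, use $F(x)^2\le2\min\{x,1/x\}$.

3) Put $L=T-\delta$. For $f=e_{a^2}$, the integral in \eqref{eq:scalar} is at most $1/(2a^2L)$. Next choose a unit $x\in\R^2$ such that $f=x_1e_1+x_2e_a$ has $(\varphi\star f)(0)=0$. Then $|\varphi\star f|\le aL$ on $[0,L]$. Both test functions have norms bounded away from zero for large $a$. Hence $1/K=O(\min\{a^{-2}L^{-1},a^2L^2\})=O(a^{-2/3})$.
\end{IEEEproof}

\section{Sharp Overhead for Stable Systems}

\subsection{Factorization Through One Waveform}

Let $\chi$ now be any real Hurwitz polynomial of degree $k\ge1$, with roots $\lambda_1,\dots,\lambda_k$. Let $V\subset L^2(0,\infty)$ be its solution space, and let $\Pi$ be the orthogonal projection onto $V$. We use the following standard facts \cite{Heuberger}. The transforms of the elements of $V$ are the strictly proper fractions with denominator $\chi$. The Takenaka--Malmquist functions
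\begin{equation}
\frac{\sqrt{-2\re\lambda_j}}{z-\lambda_j}\prod_{l<j}\mathcal B_{\lambda_l}(z),
\qquad \mathcal B_\lambda(z):=\frac{z+\bar\lambda}{z-\lambda},
\label{eq:TM}
\end{equation}
form an orthonormal basis of their complex span. The causal filter $\chi(-z)/\chi(z)$ maps $L^2(0,\infty)$ isometrically onto $V^\perp$.

The next lemma is the gain comparison of \cite{BoydDoyle,GCP}. We include a proof for the column-valued, two-sided form that we need.

\begin{lemma}
\label{lem:hankel}
Let $R$ be a proper real-rational column of McMillan degree at most $k$, with $\norm{R(\ii\omega)}\le1$ for all $\omega$. Then $R$ is the transform of a measure $R(\infty)\dirac_0+\varrho(t)\dd t$ of total variation at most $2k+1$. Moreover, $\int_0^\infty t\norm{\varrho(t)}^2\dd t\le k$.
\end{lemma}

\begin{IEEEproof}
For $t>0$, write $\varrho(t)=He^{Ft}g$ using a minimal realization of the stable part, of order $k_1$, whose controllability Gramian is $I$. The Hankel operator is a compression of multiplication by $R$, so its norm is at most one. The observability Gramian therefore satisfies $Y\preceq I$. By the Cauchy--Schwarz inequality,
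\begin{align*}
\int_0^\infty\norm\varrho\dd t
&\le2\int_0^\infty\norm{He^{Ft}}_{\rm F}\norm{e^{Ft}g}\dd t\\
&\le2\sqrt{k_1\tr Y}\le2k_1 .
\end{align*}
Also $\int_0^\infty t\norm\varrho^2\dd t=\int_0^\infty\!\int_0^\infty\norm{\varrho(s+t)}^2\dd s\dd t=\tr Y\le k_1$. Reversing time handles the antistable part, and $\norm{R(\infty)}\le1$.
\end{IEEEproof}

We now write every element of $V$ as an average of weighted delays of one waveform. A spectral factorization controls the weights on average over $V$. A fixed point then turns this average bound into a uniform one without loss.

\begin{lemma}
\label{lem:factor}
For each $\varepsilon\in(0,1)$, there are a unit vector $\theta\in V$ and a probability measure $\pi$ on $[0,\infty)$ such that
\begin{equation}
\norm{\Pi f}_2^2\le\frac{(2k-1)^2}{1-\varepsilon}\int(\theta\star f)^2\dd\pi
\label{eq:factor}
\end{equation}
for all $f\in L^2(0,\infty)$. The transform of $\theta$ is $\beta/\chi$, where $\beta$ is Hurwitz of degree $k-1$.
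\end{lemma}

\begin{IEEEproof}
Let the column $\phi$ be a real orthonormal basis of $V$, with transform $\Phi=N/\chi$. The entries of $N$ form a basis of the polynomials of degree less than $k$. Consider the compact convex set
\[
\mathcal S:=\{P=P^\top\in\R^{k\times k}:\ \tr P=1,\ P\succeq(\varepsilon/k)I\}.
\]
For $P\in\mathcal S$, the even polynomial $N(-z)^\top PN(z)$ has degree exactly $2k-2$ and is positive on the imaginary axis. It therefore equals $\beta_P(-z)\beta_P(z)$ for a unique real Hurwitz polynomial $\beta_P$ with positive leading coefficient. This polynomial depends continuously on $P$.

Let $\theta_P\in V$ have transform $\Theta_P=\beta_P/\chi$. Parseval's identity gives $\norm{\theta_P}_2^2=\tr P=1$. The column $N/\beta_P$ is stable and proper. It is the transform of a measure $\nu_P=v\dirac_0+w(t)\dd t$ on $[0,\infty)$, and
\begin{equation}
\phi=\theta_P*\nu_P .
\label{eq:phi}
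\end{equation}
The column $R_P:=P^{1/2}N/\beta_P$ has norm one on the imaginary axis and McMillan degree at most $k-1$. Lemma~\ref{lem:hankel} yields
\begin{equation}
1\le\ell_P:=\norm{P^{1/2}\nu_P}_1\le2k-1 .
\label{eq:ell}
\end{equation}

Set $\pi_P:=|P^{1/2}\nu_P|/\ell_P$ and $U_P:={\rm d}\nu_P/{\rm d}\pi_P$. Sampling in proportion to the coefficient size is the classical choice in optimal design \cite{Elfving}. Define
\begin{align*}
\Sigma(P)&:=\int U_PU_P^\top\dd\pi_P\\
&\phantom{:}=\ell_P\Bigl(\frac{vv^\top}{\norm{P^{1/2}v}}
+\int_0^\infty\frac{ww^\top}{\norm{P^{1/2}w}}\dd t\Bigr),
\end{align*}
where the integrand is zero if $w(t)=0$. Then $\tr(P\Sigma(P))=\ell_P^2$. Both $v$ and $w(t)$ are continuous in $P$, and $w$ has an exponentially decaying bound locally uniformly in $P$. By dominated convergence, $\Sigma$ is continuous.

We apply the usual fixed-point argument for variational inequalities \cite{HS}. By Brouwer's theorem, some $P\in\mathcal S$ equals the Frobenius projection of $P+\Sigma(P)$ onto $\mathcal S$. For this $P$,
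\[
\tr(P'\Sigma(P))\le\tr(P\Sigma(P))=\ell_P^2\quad\text{for all }P'\in\mathcal S .
\]
Taking $P'=(\varepsilon/k)I+(1-\varepsilon)xx^\top$ with $\norm x=1$ gives $x^\top\Sigma(P)x\le\ell_P^2/(1-\varepsilon)$. By \eqref{eq:phi},
\[
\langle x^\top\phi,f\rangle=\int (x^\top U_P)\,(\theta_P\star f)\dd\pi_P .
\]
Apply the Cauchy--Schwarz inequality and maximize over $x$. This gives \eqref{eq:factor} with the constant $\ell_P^2/(1-\varepsilon)$, and \eqref{eq:ell} completes the proof.
\end{IEEEproof}

\subsection{The Long-Horizon Bound and Its Sharpness}

\begin{theorem}
\label{thm:upper}
If $A$ is Hurwitz, then
\[
\limsup_{T\to\infty}\Omega(A,T)\le(2d-1)^2 .
\]
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:factor} with $V=\mathcal E$. Take $\delta=T/2$, and let $\varphi_T$ and $\pi_T$ be the restrictions of $\theta$ and $\pi$ to $[0,T/2]$. For $f\in\mathcal E$ of unit norm on $(0,\infty)$ and $\tau\ge0$, we have
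\[
|(\theta\star f)(\tau)|\le1,\qquad
|((\theta-\varphi_T)\star f)(\tau)|\le\norm{\theta-\varphi_T}_2 .
\]
Hence $\int(\varphi_T\star f)^2\dd\pi_T\to\int(\theta\star f)^2\dd\pi$ uniformly in such $f$. Since $\norm f_{[0,T]}\le1$, Lemma~\ref{lem:scalar} bounds the upper limit by $(2d-1)^2/(1-\varepsilon)$. Let $\varepsilon\downarrow0$.
\end{IEEEproof}

Widely separated real poles show that the constant cannot be reduced. They also show that quadratic growth persists for the two CAS criteria.

\begin{theorem}
\label{thm:sharp}
Fix $d\ge1$, $T_0>0$, and $\varepsilon\in(0,1)$. Consider the single-input system with $C=I_d$ and
\[
A=-\diag(a,a^2,\dots,a^d),\qquad b=(\sqrt{2a^j})_{j=1}^d .
\]
For all sufficiently large $a$, the following holds for every $T\ge T_0$ and every protocol. Either $G:=\delta^{-1}G_\delta$ is singular, or
\begin{align*}
\max_{\eta\ne0}\frac{\eta^\top G^{-1}\eta}{\eta^\top W^{-1}\eta}&\ge(1-\varepsilon)(2d-1)^2,\\
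\min\Bigl\{\Bigl(\frac{\det W}{\det G}\Bigr)^{1/d},\ \frac{\tr G^{-1}}{\tr W^{-1}}\Bigr\}&\ge(1-\varepsilon)d^2 .
\end{align*}
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{IEEEproof}
The matrix $W$ is the Gram matrix of $e_a,\dots,e_{a^d}$ on $[0,T]$. It tends to $I$ as $a\to\infty$, uniformly in $T\ge T_0$. Put $\alpha_j:=\langle\varphi,e_{a^j}\rangle$ and $y_j(\tau):=e^{-a^j\tau}$. Then $\norm\alpha^2\le\lambda_{\max}(W)=1+o(1)$, and
\[
G=\diag(\alpha)\Bigl(\int yy^\top\dd\pi\Bigr)\diag(\alpha).
\]
Assume that $G$ is nonsingular, so that every $\alpha_j\ne0$.

Let $w=(1,-2,2,-2,\dots)\in\R^d$. Since $1\ge y_1\ge\dots\ge y_d\ge0$, the alternating sum $y_2-y_3+\cdots$ lies in $[0,y_1]$. Hence $|w^\top y|\le1$. For $x_j:=w_j/\alpha_j$, we obtain
\[
x^\top Gx\le1,\qquad
\norm x^2\ge\frac{(\sum_j|w_j|)^2}{\norm\alpha^2}=\frac{(2d-1)^2}{\norm\alpha^2}.
\]
This proves the first inequality.

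For the second, let $\tilde y_j:=y_j-y_{j+1}$, with $y_{d+1}=0$. This change of variables has determinant one, and $\norm{\tilde y}\le\sum_j\tilde y_j\le1$. The arithmetic--geometric mean inequality gives $\det\int yy^\top\dd\pi\le d^{-d}$ and $\prod_j\alpha_j^2\le(\norm\alpha^2/d)^d$. Thus $(\det G)^{1/d}\le\norm\alpha^2/d^2$. Finally, $\tr G^{-1}\ge d(\det G)^{-1/d}$.
\end{IEEEproof}

\subsection{Dependence on Stiffness}

For Hurwitz $A$, define the stiffness ratio $\kappa:=\max_j|\lambda_j|/\min_j|\re\lambda_j|$. The next result shows that a long-horizon overhead of order $d^2$ requires $\kappa$ to be exponentially large in $d$.

\begin{proposition}
\label{prop:stiff}
If $A$ is Hurwitz and $Z:=15d^{3/2}\kappa^2$, then
\[
\limsup_{T\to\infty}\Omega(A,T)\le8\bigl(2+\sqrt{d\log Z}\bigr)^2 .
\]
\end{proposition}

\begin{IEEEproof}
Rescale time so that $\re\lambda_j\le-1$ and $|\lambda_j|\le\kappa$. With $\varepsilon=1/2$, the proofs of Lemma~\ref{lem:factor} and Theorem~\ref{thm:upper} give the bound $2\ell_P^2$ for some $P$ with $I/(2d)\preceq P\preceq I$. We estimate $\ell_P=1+\int\norm\varrho\dd t$, where $\varrho=P^{1/2}w$.

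Put $\tilde\Phi=(z+1)\Phi$ and $\tilde\Theta=(z+1)\Theta_P$. Up to a constant unitary matrix, $\Phi$ is the basis \eqref{eq:TM}. On the imaginary axis, $1\le|z-\lambda_l|$ and $|z+1|\le3\kappa|z-\lambda_l|$. Logarithmic differentiation of \eqref{eq:TM} therefore gives
\[
|z+1|\frac{\norm{\tilde\Phi'}}{\norm{\tilde\Phi}}\le6\kappa^2\sum_{l=1}^d\frac1{|z-\lambda_l|}.
\]
Since $|\tilde\Theta|=\norm{P^{1/2}\tilde\Phi}$ on that axis, the function $\zeta:=\norm{P^{1/2}\tilde\Phi'}/|\tilde\Theta|$ satisfies $\norm{(z+1)\zeta}_2\le6d^{3/2}\kappa^2$.

Let $L=\tilde\Theta'/\tilde\Theta$. Both $L$ and $zL$ are stable and strictly proper. For each of them, the real and imaginary parts on the axis thus have equal $L^2$ norms. Also,
\[
|\im L|=\Bigl|\frac{\rm d}{{\rm d}\omega}\log|\tilde\Theta(\ii\omega)|\Bigr|\le\zeta,
\qquad|\re(zL)|\le|\omega|\zeta .
\]
From $R_P'=P^{1/2}\tilde\Phi'/\tilde\Theta-R_PL$, we conclude that $\norm{R_P'}_2$ and $\norm{zR_P'}_2$ are at most $6(1+\sqrt2)d^{3/2}\kappa^2\le Z$. Equivalently, $\norm{t\varrho}_2\le Z$ and $\norm{(t\varrho)'}_2\le Z$. Hardy's inequality then gives $\norm\varrho_2\le2Z$.

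Split $\int\norm\varrho\dd t$ at $Z^{-2}$ and $Z^2$, and apply the Cauchy--Schwarz inequality to each part. The outer parts are at most $2$ and $1$. Since $\int t\norm\varrho^2\dd t\le d$ by Lemma~\ref{lem:hankel}, the middle part is at most $2\sqrt{d\log Z}$. Hence $\ell_P\le4+2\sqrt{d\log Z}$.
\end{IEEEproof}

\section{Arbitrary Dynamics and Finite Horizons}

On a finite horizon, the pulse must fit inside $[0,T]$. Fast stable modes respond only to one end of the pulse, and fast unstable modes only to the other. We therefore add a damped waveform from Lemma~\ref{lem:factor} to its mirror image. The two parts can cancel at some frequencies, and we choose the duration so that these cancellations are harmless.

\begin{theorem}
\label{thm:finite}
There is an absolute constant $c$ such that
\[
\Omega(A,T)\le c\,d^{10}
\]
for every real square matrix $A$ and every $T>0$. The bound is achieved with a waveform satisfying $\psi(v)=\psi(1-v)$ and a duration of order $T/d$.
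\end{theorem}

\begin{IEEEproof}
Let $k=2d$, and let $\mathcal F\supset\mathcal E$ be the real solution space of $\tilde\chi(z):=\chi(z)\chi(-z)$. It has dimension $k$ and is invariant under $f\mapsto f(T-\cdot)$. We restrict its elements to $[0,T]$ and extend them by zero, so that $\mathcal F\subset L^2(\R)$. Set
\[
M=c_1k,\qquad\delta_0=c_2k,\qquad T=16M\delta_0 ,
\]
where the last equality is arranged by rescaling time. Here $c_1:=\lceil448e^4\rceil$, and $c_2\ge56$ is an absolute integer fixed at the end.

We use the elementary bound
\begin{equation}
\tfrac13\le|\mathcal B_\lambda(z)|\le3
\quad\text{if }|\re z|\le\tfrac12|\re\lambda| .
\label{eq:blaschke}
\end{equation}

\emph{Step 1: Approximation by a stable space.}
Put $\gamma=1/(2k)$. Since $k$ open intervals of length $1/k$ cannot cover $[1,2]$, there is $\sigma\in[1,2]$ with $|\re\lambda-\sigma|\ge\gamma$ for every root $\lambda$ of $\tilde\chi$. Factor $\tilde\chi(z+\sigma)=\chi_-(z)\chi_+(z)$ into its stable and antistable parts. By symmetry of the roots, $\deg\chi_-\ge1$. Let $V$ be the solution space of $\chi_-$, with projection $\Pi$.

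For $h\in L^2(\R)$ and $l=0,\dots,T/2-1$, define $h_l(t):=e^{-\sigma t}h(l+t)$ on $t\ge0$. We claim that
\begin{equation}
\dist(f_l,V)^2\le2e^{-T/2}\norm f_2^2\quad\text{for }f\in\mathcal F .
\label{eq:dist}
\end{equation}
Let $v$ be the image of $f_l$ under the adjoint of the causal filter $\chi_-(-z)/\chi_-(z)$. Then $\norm v_2=\dist(f_l,V)$. The adjoint is a contraction that commutes with left shifts. Hence the energy of $v$ on any $[t,\infty)$ is at most that of $f_l$. In particular, $v$ vanishes after $T':=T-l\ge T/2$.

On $(0,T')$ we have $\chi_-(-\partial)v=\chi_-(\partial)f_l$, and thus $\chi_+(\partial)\chi_-(-\partial)v=0$. All $k$ roots of this equation have real part at least $\gamma$. So $y(t):=v(T'-t)$ extends from $(0,T')$ to a solution on $(0,\infty)$ of an equation of order $k$ whose roots have real part at most $-\gamma$.

Expand $y$ in the corresponding basis \eqref{eq:TM}. By \eqref{eq:blaschke}, the $j$th basis function has squared norm at most $2\cdot9^{j-1}$ on the line $\re z=-\gamma/2$. The Cauchy--Schwarz inequality gives
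\[
\int_0^\infty e^{\gamma t}y^2\dd t\le9^k\int_0^\infty y^2\dd t .
\]
Since $\gamma T'/2\ge2c_1c_2k\ge\log(2\cdot9^k)$, at least half of the energy of $y$ lies in $[0,T'/2]$. Therefore
\[
\norm v_2^2\le2\norm v_{[T'/2,T']}^2\le2\norm{f_l}_{[T'/2,T']}^2\le2e^{-T'}\norm f_2^2 ,
\]
which proves \eqref{eq:dist}.

\emph{Step 2: Half of the horizon.}
Apply Lemma~\ref{lem:factor} to $V$ with $\varepsilon=1/2$, obtaining $\theta_0$ and $\pi_0$. Put $\theta(t):=e^{-\sigma t}\theta_0(t)$ for $t\ge0$, and $\theta(t):=0$ for $t<0$. For any $h\in L^2(\R)$, we have $(\theta_0\star h_l)(\tau)=e^{-\sigma\tau}(\theta\star h)(l+\tau)$. Thus
\[
\norm{\Pi h_l}_2^2\le8k^2\int e^{-2\tau}(\theta\star h)(l+\tau)^2\,\pi_0({\rm d}\tau).
\]
For $f\in\mathcal F$, we also have
\begin{align*}
\norm f_{[0,T/2]}^2&\le e^4\textstyle\sum_l\norm{f_l}_2^2,\\
\norm{f_l}_2^2&\le2\norm{\Pi h_l}_2^2+2\norm{(f-h)_l}_2^2+\dist(f_l,V)^2,
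\end{align*}
and $\sum_l\norm{(f-h)_l}_2^2\le2\norm{f-h}_2^2$. Together with \eqref{eq:dist}, these give
\begin{align}
\norm f_{[0,T/2]}^2\le{}&\int(\theta\star h)^2\dd\mu_0+4e^4\norm{f-h}_2^2\nonumber\\
&+e^4Te^{-T/2}\norm f_2^2 ,
\label{eq:half}
\end{align}
where $\mu_0:=16e^4k^2\sum_l\dirac_l*(e^{-2\tau}\pi_0)$. This measure is supported in $[0,\infty)$. With $m_0:=8e^4k^2T$,
\begin{equation}
\norm{\mu_0}_1\le m_0,\qquad\int e^{\tau/2}\dd\mu_0\le m_0e^{T/4}.
\label{eq:mu0}
\end{equation}

\emph{Step 3: Choice of the duration.}
Let $\Theta$ be the transform of $\theta$. All its poles and zeros lie in $\re z<-1$. Hence $J_0(z):=\Theta(-z)/\Theta(z)$ is, up to sign, a product of at most $2k$ factors $\mathcal B_\lambda^{\pm1}$ with $\re\lambda<-1$. The phase of each factor has derivative at most $2$ in absolute value along the imaginary axis. Since $J_0(0)=1$, we get $|\arg J_0(\ii\omega)|\le4k|\omega|$.

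For $\delta\in[\delta_0,2\delta_0]$, define
\[
\tilde\varphi(t):=\theta(t)+\theta(\delta-t),\qquad J(z):=e^{-\delta z}J_0(z).
\]
The transform of $\tilde\varphi$ is $\Theta(1+J)$. To invert $1+J$ approximately, we use the Fej\'er sums
\[
X(x):=\sum_{j=0}^{M-1}\Bigl(1-\frac jM\Bigr)(-x)^j,\quad
E(x):=\frac1M\sum_{j=1}^M(-x)^j ,
\]
which satisfy $(1+x)X(x)=1-E(x)$.

For each $\omega$, the mean of $|E(J(\ii\omega))|^2$ over $\delta\in[\delta_0,2\delta_0]$ is at most $14/M$. To see this, consider two cases.
\begin{itemize}
\item If $|\omega|\delta_0\le1/2$, then $|\arg J|\le3/2$. Hence $|1+J|\ge1$ and $|E(J)|\le2/M$.
\item Otherwise, $\arg J$ sweeps an interval of length greater than $1/2$ at constant speed. The integral of $|E|^2$ over a full turn is $2\pi/M$, so the mean is at most $(1+4\pi)/M$.
\end{itemize}

Let $\xi$ and $\rho$ be the measures with transforms $X(J)$ and $E(J)$. They are finite by Lemma~\ref{lem:hankel}. Apply Parseval's identity to an orthonormal basis of $\mathcal F$, sum over the basis, and average over $\delta$. This yields one $\delta$ such that
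\[
\norm{\rho\star f}_2^2\le\frac{14k}M\norm f_2^2\le\frac{\norm f_2^2}{32e^4}
\quad\text{for all }f\in\mathcal F .
\]
Fix this $\delta$, and take $h=f-\rho\star f$ in \eqref{eq:half}. Then $\theta\star h=\xi\star(\tilde\varphi\star f)$. Using $(\xi\star g)^2\le\norm\xi_1\,(|\xi|\star g^2)$, we obtain
\begin{equation}
\norm f_{[0,T/2]}^2\le\int(\tilde\varphi\star f)^2\dd\mu_1
+\bigl(\tfrac18+e^4Te^{-T/2}\bigr)\norm f_2^2 ,
\label{eq:half2}
\end{equation}
where $\mu_1:=\norm\xi_1\,\mu_0*|\xi|$.

\emph{Step 4: Mass and support.}
Let $\nu_j$ be the measure with transform $J_0^j$. Lemma~\ref{lem:hankel} gives $\norm{\nu_j}_1\le4kj+1$, so $\norm\xi_1\le2kM^2$. Consequently,
\[
\norm{\mu_1}_1\le m_1:=4k^2M^4m_0=c_3c_2k^{10},
\]
where $c_3$ depends only on $c_1$.

The function $J_0$ has no poles in $|\re z|\le1/2$, and $|J_0|\le9^k$ there by \eqref{eq:blaschke}. Applying Lemma~\ref{lem:hankel} to $9^{-kj}J_0(z\mp1/2)^j$ gives
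\[
\int e^{\pm t/2}\dd|\nu_j|\le(4kj+1)9^{kj}\le e^{7kj}\le e^{j\delta/8}.
\]
The $j$th term of $\xi$ is $\nu_j$ delayed by $j\delta$, with a coefficient of modulus at most one, and $\nu_0=\dirac_0$. Therefore
\begin{gather*}
|\xi|((-\infty,0))\le\sum_{j\ge1}e^{-3j\delta/8}\le e^{-\delta/4},\\
\int e^{t/2}\dd|\xi|\le\sum_{j<M}e^{5j\delta/8}\le e^{M\delta}.
\end{gather*}
By \eqref{eq:mu0} and $T\ge8M\delta$, it follows that
\begin{align*}
\mu_1((-\infty,0))&\le m_1e^{-\delta/4},\\
\mu_1((T-\delta,\infty))&\le m_1e^{T/4+M\delta-(T-\delta)/2}\le m_1e^{-\delta/4}.
\end{align*}

Let $\varphi$ be the restriction of $\tilde\varphi$ to $[0,\delta]$, and let $\mu$ be the restriction of $\mu_1$ to $[0,T-\delta]$. We have $\norm{\tilde\varphi}_2\le2$ and $\norm{\varphi-\tilde\varphi}_2\le2e^{-\delta}$. Replacing $(\tilde\varphi,\mu_1)$ by $(\varphi,\mu)$ thus changes the integral in \eqref{eq:half2} by at most $16m_1e^{-\delta/4}\norm f_2^2$.

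Since $\delta\ge c_2k$, we can fix $c_2$, independently of $k$, so that $16m_1e^{-\delta/4}+e^4Te^{-T/2}\le1/8$. Then
\[
\norm f_{[0,T/2]}^2\le\int(\varphi\star f)^2\dd\mu+\tfrac14\norm f_2^2 .
\]
Apply this also to $f(T-\cdot)$. Because $\varphi(t)=\varphi(\delta-t)$, the correlation $\varphi\star f$ is then reflected by $\tau\mapsto T-\delta-\tau$. Let $\check\mu$ be the reflected measure. Adding the two inequalities gives
\[
\norm f_{[0,T]}^2\le2\int(\varphi\star f)^2\dd(\mu+\check\mu).
\]
Lemma~\ref{lem:scalar} yields $\Omega(A,T)\le16m_1$, which is an absolute multiple of $d^{10}$. Finally, $T/(16M)\le\delta\le T/(8M)$.
\end{IEEEproof}

These bounds give the original scores a guarantee at a positive duration and in terms of actual energy.

\begin{corollary}
\label{cor:cas}
Let $p_{\rm V}$ and $p_{\rm A}$ be an original V-CAS and weighted AE-CAS. There is a protocol, independent of $B_0$, $C$, $\mathcal P$, and $Q$, with the following property. Let $G'\succ0$ be the Gramian, divided by its duration, of any allocation in $\mathcal P$ under any competing protocol on $[0,T]$, even one with candidate-dependent waveforms and timing. Then
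\begin{align*}
\det(\delta^{-1}G_\delta(p_{\rm V}))^{1/r}&\ge K^{-1}(\det G')^{1/r},\\
\delta\tr(QG_\delta(p_{\rm A})^{-1})&\le K\tr(QG'^{-1}),
\end{align*}
with $K=O(d^{10})$. If $A$ is Hurwitz, any $K>(2d-1)^2$ can be used for all sufficiently large $T$.
\end{corollary}

\begin{IEEEproof}
If the competitor uses the allocation $p'$, the Cauchy--Schwarz inequality gives $G'\preceq W(p',T)$. Combine this with the optimality of $p_{\rm V}$ and $p_{\rm A}$ for $W$, and with \eqref{eq:overhead} for the protocols of Theorems~\ref{thm:upper} and~\ref{thm:finite}.
\end{IEEEproof}

\section{Numerical Example}

For $d=2$, a design attaining the bound $9$ is explicit. Let $\chi(z)=z^2+\chi_1z+\chi_0$ be Hurwitz, put $\omega_0=\sqrt{\chi_0/2}$, and take
\[
\Theta(z)=\sqrt{\frac{4\chi_1}3}\,\frac{z+\omega_0}{\chi(z)},\qquad
\pi=\tfrac13\dirac_0+\tfrac23\omega_0e^{-\omega_0\tau}\dd\tau .
\]
Thus the pulse ends at the terminal time with probability $1/3$, and otherwise ends an exponentially distributed time earlier.

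The unit vectors of $\mathcal E$ have transforms $\sqrt{2\chi_1}(x_1z+\sqrt{\chi_0}\,x_2)/\chi(z)$ with $\norm x=1$. Dividing by $\Theta$ gives
\[
\sqrt{\tfrac32}\Bigl(x_1+(\sqrt2x_2-x_1)\frac{\omega_0}{z+\omega_0}\Bigr).
\]
The corresponding amplitude has mean square $\frac92x_1^2+\frac94(\sqrt2x_2-x_1)^2$ under $\pi$. This quadratic form has eigenvalues $9$ and $9/4$. After truncation and smoothing as in Theorem~\ref{thm:upper}, the overhead is therefore at most $9+o(1)$ as $T\to\infty$. This covers real, repeated, and complex poles.

For $A=-\diag(a_1,a_2)$, the limiting overhead of this design is the largest eigenvalue of $G^{-1}W$, where
\begin{gather*}
W_{jl}=\frac{2\sqrt{a_ja_l}}{a_j+a_l},\qquad
\alpha_j=\frac{\sqrt2\,(a_j+\omega_0)}{\sqrt{3a_j(a_1+a_2)}},\\
G_{jl}=\frac{\alpha_j\alpha_l}{3}\Bigl(1+\frac{2\omega_0}{\omega_0+a_j+a_l}\Bigr).
\end{gather*}
Table~\ref{tab:example} compares it with the lower bound of Proposition~\ref{prop:lower} for rectangular pulses with any duration and timing. The designed overhead stays below $9$ while the rectangular one diverges.

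\begin{table}[t]
\caption{Long-horizon overhead for $A=-\diag(a_1,a_2)$.}
\label{tab:example}
\centering
\begin{tabular}{lcccc}
\toprule
$a_2/a_1$ & $10$ & $10^2$ & $10^4$ & $10^6$\\
\midrule
Explicit design & 7.30 & 8.27 & 8.92 & 8.99\\
Rectangular (lower bound) & 1.58 & 5 & 50 & 500\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

One suitably designed waveform, applied at a suitably distributed time, reproduces unrestricted control in the mean at an energy overhead bounded by a polynomial in the system order. For Hurwitz systems on long horizons, the exact worst case is $(2d-1)^2$, and the overhead is nearly linear in $d$ when the stiffness ratio is polynomial in $d$. For arbitrary dynamics and finite horizons, the worst case lies between $(2d-1)^2$ and $O(d^{10})$, and we have not determined its order. The designs assume a known minimal polynomial and unrestricted signed amplitudes. For $d>2$ they rely on a fixed point for which we give no efficient algorithm.

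\end{document}
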